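# Optimal Markov Blanket Discovery With Small Conditioning Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simultaneous Markov blanket (STMB) algorithm of Gao and Ji searches for the Markov blanket (MB) of a target without a symmetry check, and was claimed to be sound and complete. We show that the published algorithm is neither, and that it can need exponentially many independence tests on a blanket of two nodes. We propose alternating MB (ALMB), which is sound and complete, needs no symmetry check, and never conditions on more variables than the blanket contains. Suppose that there are $N$ variables and that the target has $d$ neighbors, $q$ spouses, and at most $r$ spouses per child, with $b=d+q\ge2$. Then ALMB uses $O(bN^w)$ tests, where $w\le\max\{d,r+1\}$ is an explicit function of the blanket's shape. For every shape, $w$ is the optimal exponent for tests that involve the target and have bounded conditioning sets. For fixed $d\ge1$ and $q$, we also prove that the optimal number of arbitrary tests with at most $s\ge b$ conditioning variables is $\Theta(\min\{N+(N/s)^b,\ N^d+N(N/s)^q\})$.**

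***Index Terms*—Bayesian network (BN), local structure learning, Markov blanket (MB), query complexity.**

## I. Introduction

The Markov blanket (MB) of a node in a Bayesian network (BN) is the set of its parents, children, and spouses [1]. Under faithfulness, it is the smallest set that makes the node independent of everything else. An algorithm that finds it by independence tests (ITs) has two costs. The number of ITs governs its running time. Their *order*, meaning the size of the conditioning set, governs how much data it needs.

Topology-based methods aim to keep the order low. Among them, the simultaneous MB (STMB) algorithm of Gao and Ji [2] uses only *target tests*, which test one variable against the target. It thereby avoids the symmetry check, a separate neighbor search around each candidate neighbor. The main theorem of [2] asserts that STMB is sound and complete, and the accompanying analysis gives $O(P2^N)$ ITs on $N$ variables, where $P$ is the largest order in the neighbor search.

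In this paper, we correct and strengthen that theorem. We propose alternating MB (ALMB), a sound and complete algorithm that uses target tests of order at most the blanket size $b$, without knowing $b$. No smaller order suffices in general. The number of ITs is polynomial in $N$ for bounded blankets, however dense the rest of the network is, and its exponent is optimal among bounded-order target tests for every blanket shape. For example, if the target has no parents and $c$ children, each with $r\ge1$ spouses of its own, exhaustive search at order $b$ takes $O(N^{c(r+1)+1})$ ITs, whereas ALMB takes $O(bN^{r+1})$. We also determine the worst-case tradeoff between the number and the order of arbitrary ITs.

## II. Related Work

Nontopology-based methods include grow-shrink [3], incremental association MB [4], total conditioning [5], and forward-backward selection with early dropping [6]. They use few ITs, but their guarantees do not bound the order in terms of $b$. Total conditioning, for instance, uses $N-1$ ITs of order $N-2$. Lee *et al.* [7] recently extended grow-shrink to a weaker faithfulness condition. They control the order through an additional assumption on separator sizes.

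The topology-based methods PCMB [8] and IPCMB [9] first search subsets of a candidate neighbor set. Peña *et al.* [8] observed that descendants can survive this search, which is the reason for the symmetry check. STMB [2] tries to remove such descendants while finding spouses, and BAMB [10] and EEMB [11] interleave the two searches (see [12] for a survey). ALMB shares the idea of interleaving. However, the published bounds for these methods are exponential in the size of a candidate set, which can be much larger than the blanket. We are not aware of an earlier guarantee at order $b$, on unrestricted networks, that improves on the $O(N^{b+1})$ ITs of exhaustive search.

The closest techniques come from global structure learning. A variable that turns an independence into a dependence is known to carry ancestral information [13]. Shiragur *et al.* [14] and Franquesa Monés *et al.* [15] use this rule to grow ancestral sets, and [15] learns the equivalence class with a number of ITs whose exponent depends on the largest undirected clique of the essential graph. We borrow both the rule and the use of growing ancestral sets. Those algorithms condition on the whole ancestral set, whereas ALMB retains only the blanket nodes in it. Korhonen *et al.* [16] bound the number and order of ITs for learning undirected networks. Our lower bounds use their device of randomly relabeling a graph so that almost every answer is predictable.

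Section III fixes notation. Section IV examines STMB and develops ALMB. Section V proves the lower bounds, and Section VI concludes.

## III. Background

Let $G$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $N$ variables, with target $T$. Each node counts as its own ancestor and descendant. A set is *ancestral* if it contains all ancestors of its members.

The parents and children of $T$ are its *neighbors* and form the set $\mathbf{PC}$. For a child $C$ of $T$, let $\mathbf{Sp}(C)$ be the set of parents of $C$ outside $\mathbf{PC}\cup\{T\}$. The union $\mathbf{SP}$ of these sets is the set of *spouses*, and $\mathbf{MB}=\mathbf{PC}\cup\mathbf{SP}$. Unless another node is named, "parent" and "child" refer to $T$. We write $c$ for the number of children and
$$d=|\mathbf{PC}|,\qquad q=|\mathbf{SP}|,\qquad b=d+q,\qquad r=\max_C|\mathbf{Sp}(C)|,$$
with $r=0$ if there are no children.

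*Definition 1 (d-Separation [1]):* A path is *active* given $\mathbf Z$ if none of its noncolliders is in $\mathbf Z$ and each of its colliders has a descendant in $\mathbf Z$. For $X,Y\notin\mathbf Z$, we say that $\mathbf Z$ *separates* $X$ from $Y$, written $X\perp Y\mid\mathbf Z$, if no path between them is active.

As in [2], we assume that the distribution is faithful to $G$ and that all ITs are correct. An IT thus reports whether $X\perp Y\mid\mathbf Z$. Every DAG has a faithful distribution [17], so our examples need only specify graphs.

*Theorem 1 (Moralization [18]):* Take the subgraph induced by the ancestors of $\{X,Y\}\cup\mathbf Z$, join any two nodes with a common child in it, and drop all directions. Then $X\perp Y\mid\mathbf Z$ if and only if every path from $X$ to $Y$ in this *moral graph* meets $\mathbf Z$.

For an ancestral set $\mathbf A\ni T$, let $\mathbf{MB}[\mathbf A]$ be the blanket of $T$ in the subgraph induced by $\mathbf A$.

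*Proposition 1 (Blanket Within an Ancestral Set):* If $\mathbf{MB}[\mathbf A]\subseteq\mathbf Z\subseteq\mathbf A\setminus\{T\}$, then $X\perp T\mid\mathbf Z$ for every $X\in\mathbf A\setminus(\mathbf Z\cup\{T\})$.

*Proof:* The moral graph in Theorem 1 uses only nodes of $\mathbf A$, so every node adjacent to $T$ in it belongs to $\mathbf Z$. ■

*Definition 2 (Shape and Exponent):* The *shape* of the blanket consists of the number of parents and the family $(\mathbf{Sp}(C))_C$, up to renaming. If $q=0$, its *exponent* is $w=d$. If $q\ge1$, it is
$$w=1+\max\{r,\ e,\ c-\tau\}.$$
Here $e$ is the number of parents plus the number of children with $\mathbf{Sp}(C)=\emptyset$. The number $\tau$ is the least $k\ge1$ for which the spouse sets of some $k$ children together contain $\mathbf{Sp}(C)$ for all but at most one child $C$.

If $q\ge1$, then $e\le d-1$ and $c-\tau\le d-1$. Hence $w\le\max\{d,r+1\}$ for every shape. Also, $w\ge2$ whenever $b\ge2$.

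## IV. MB Discovery Algorithm

We begin with the difficulties that a method without a symmetry check must overcome.

### A. Existing Algorithms

Step 1 of STMB [2, Algorithm 2], which it shares with IPCMB, starts with all nontarget nodes as candidate neighbors. For $i=0,1,\ldots$, it deletes a candidate $X$ if a set $\mathbf{Sep}(X)$ of $i$ other candidates separates it from $T$.

Step 2 considers each remaining candidate $Y$ and each node $X$ deleted in step 1 with $X\not\perp T\mid\mathbf{Sep}(X)\cup\{Y\}$. If some set drawn from $X$ and the other candidates separates $Y$ from $T$, then $Y$ is marked for removal. Otherwise, $X$ joins a spouse list for $Y$. After the marked candidates are removed, a node is dropped from a list if the candidates and the rest of that list separate it from $T$. A last pass prunes the candidates, which are returned together with the lists.

*Proposition 2 (Failures of STMB):* With faithfulness and correct ITs, STMB can: 1) omit a spouse; 2) return a node outside $\mathbf{MB}$; and 3) perform at least $(N-2)2^{N-3}$ ITs, of order up to $N-3$, when $b=2$.

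*Proof:* 1) Take $T\to C_1\leftarrow S_1$, $C_1\to S_2\leftarrow S_1$, and $T\to C_2\leftarrow S_2$. Step 1 deletes $S_1$ at order zero. It keeps $S_2$, because one of the paths $T\to C_1\to S_2$ and $T\to C_1\leftarrow S_1\to S_2$ is active given any subset of $\{C_1,C_2\}$. Step 2 finds $S_1\not\perp T\mid\{S_2\}$ and $S_2\perp T\mid\{C_1,S_1\}$, and removes $S_2$. Only nodes deleted in step 1 enter the lists, so the spouse $S_2$ is lost.

2) Take $T\to C_i\leftarrow S_i\to X$ for $i=1,2$. Step 1 deletes $S_1$, $S_2$, and $X$ at order zero. The list for $C_1$ is $\{S_1,X\}$. Given $\{C_1,C_2,S_1\}$, the path $T\to C_2\leftarrow S_2\to X$ is active. Hence $X$ stays in the list and is returned.

3) Take $T\to C\leftarrow S$ and $C\to X_i\leftarrow S$ for $1\le i\le N-3$. Step 1 deletes $S$ at order zero. As in the first example, none of the other $N-2$ candidates is ever deleted. Each is therefore tested against all subsets of the others. ■

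The first and third examples build on the false-descendant pattern of [8]. The first two show that [2, Theorem 4] does not hold for the published pseudocode. The third shows that repairing step 2 alone would leave both the number and the order of the ITs uncontrolled.

### B. Proposed Improvement

In the third example, the neighbor search cannot make progress until the spouse is known. We therefore look only for those neighbors that the known spouses allow us to identify.

*Definition 3 (Pending Children and Settled Neighbors):* Let $\mathbf K\subseteq\mathbf{SP}$. A child $C$ is *pending* if $\mathbf{Sp}(C)\not\subseteq\mathbf K$. Let $\mathbf D$ be the set of descendants of pending children, and let $\mathbf A=\mathbf V\setminus\mathbf D$. A neighbor is *settled* if it lies in $\mathbf A$. A pending child is a *front child* if all of its own parents lie in $\mathbf A$. We call $\mathbf K$ *admissible* if $\mathbf K\subseteq\mathbf A$, and then put
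$$\mathbf M=\mathbf K\cup(\mathbf{PC}\cap\mathbf A),\qquad \mathbf R=\mathbf A\setminus(\mathbf M\cup\{T\}).$$

The set $\mathbf A$ is ancestral, contains $T$, and can only grow when $\mathbf K$ grows.

*Proposition 3 (Descendants of Pending Children):* Let $\mathbf K$ be admissible.

1. $\mathbf{MB}[\mathbf A]\subseteq\mathbf M$, and the nodes that $\mathbf M$ separates from $T$ are exactly those of $\mathbf R$.
2. Every node of $\mathbf D$ is a descendant of a front child.
3. For a front child $C$, the set $\mathbf{Sp}(C)\setminus\mathbf K$ is a nonempty subset of $\mathbf R$. None of its members is separated from $T$ by a set containing a descendant of $C$.

*Proof:* 1) A child in $\mathbf A$ is not pending, so its parents lie in $\mathbf M\cup\{T\}$. This gives the inclusion, and Proposition 1 separates the nodes of $\mathbf R$. Any $Y\in\mathbf D$ is reached from $T$ by a directed path whose other nodes all lie in $\mathbf D$. That path is active given $\mathbf M$.

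2) Among the pending children that are ancestors of the node, take the first in a topological order. If it had a parent in $\mathbf D$, there would be an earlier one.

3) The set is nonempty because $C$ is pending. It lies in $\mathbf A$ and avoids $\mathbf K\cup\mathbf{PC}\cup\{T\}$. For any member $S$, conditioning on a descendant of $C$ activates $T\to C\leftarrow S$. ■

Thus, conditioning on any node of $\mathbf D$ destroys the separation of some unknown spouse. The next theorem shows that settled neighbors never destroy a separation, provided the known spouses stay in the conditioning set.

*Theorem 2 (Settled Neighbors Preserve Separation):* Let $\mathbf K\subseteq\mathbf Z$, and let $Y$ be a settled neighbor. If $X\perp T\mid\mathbf Z$, then $X\perp T\mid\mathbf Z\cup\{Y\}$.

*Proof:* Let $H\subseteq H'$ be the moral graphs for the two statements. Call a node of $H'$ *new* if it is not in $H$. Put $\mathbf L=\{T\}\cup\mathbf K\cup\mathbf{PC}$. Since $H$ contains $T$, its parents, and $\mathbf K$, every new node in $\mathbf L$ is a child of $T$.

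First, we show that every new node is a child of $T$ lying in $\mathbf A$. A new node has a directed path to $Y$. All nodes of this path are new, because the node set of $H$ is ancestral. They all lie in $\mathbf A$, because $Y$ does. The last node $Y$ is in $\mathbf L$, so it is a child of $T$. A child in $\mathbf A$ is not pending and has all its parents in $\mathbf L$. Its predecessor on the path is therefore also a child of $T$. Backward induction proves the claim.

Second, an edge of $H'$ that is absent from $H$ joins a new node to one of its parents, or joins two parents of a new node. By the claim, both its ends lie in $\mathbf L$.

Now suppose that a path from $X$ to $T$ in $H'$ avoids $\mathbf Z$. Follow it to its first node $U$ in $\mathbf{PC}\cup\{T\}$. We have $U\ne X$, since $X$ can be separated from $T$. The nodes before $U$ lie outside $\mathbf L$, since $\mathbf K\subseteq\mathbf Z$. This part of the path is therefore in $H$. As $U$ equals $T$ or is adjacent to $T$ in $H$, this contradicts $X\perp T\mid\mathbf Z$. ■

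### C. Alternating Markov Blanket Discovery

ALMB uses a subroutine, Sieve, that looks for at most $j$ nodes completing a conditioning set $\mathbf B$. It abandons a guess after $j+1$ dependent answers and never retests a deleted node. Its *block size* $h$ is an integer with $1\le h<N$, and we put $n=\lceil N/h\rceil$. The default is $h=1$. Larger values trade higher order for fewer ITs.

**Algorithm 1** Sieve$(\mathbf B,\mathbf W,j,h)$

```
1: split W into n fixed blocks, possibly empty, of size at most h
2: for each union Q of j blocks, repetitions allowed, do
3:     for each X still in W do
4:         if X ⊥ T | (B ∪ Q) \ {X} then delete X from W
5:         if Q has given j+1 dependent answers then go to the next Q
6: return W
```

*Proposition 4 (Properties of Sieve):* Sieve uses ITs of order at most $|\mathbf B|+jh$. Their number is at most $(j+1)n^j$ plus the number of deleted nodes. Suppose that $\mathbf B\cup\mathbf W\cup\{T\}$ lies in an ancestral set $\mathbf A'$, and that $\mathbf{MB}[\mathbf A']\subseteq\mathbf B\cup\mathbf F$ for some $\mathbf F\subseteq\mathbf W$ with $|\mathbf F|\le j$. Then the output is a subset of $\mathbf F$.

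*Proof:* There are at most $n^j$ sets $\mathbf Q$, each of size at most $jh$, and each independent answer deletes a node. This gives the two bounds. Some $\mathbf Q$ contains $\mathbf F$. By Proposition 1, only members of $\mathbf F$ can give dependent answers for that $\mathbf Q$. Its scan is therefore completed, and deletes every remaining node outside $\mathbf F$. ■

ALMB, shown in Algorithm 2, maintains known neighbors $\mathbf P$ and known spouses $\mathbf K$. Each round has two steps: 1) find the remaining settled neighbors and 2) find the missing spouses of one front child. In step 1, $\mathbf W$ holds the candidates, and $\mathbf E$ holds the nodes that line 10 has not yet separated.

**Algorithm 2** ALMB Algorithm

```
 1: Input: target T; block size h
 2: P ← ∅; K ← ∅
 3: loop
        {step 1: find the settled neighbors}
 4:     B ← P ∪ K; W ← V \ (B ∪ {T}); E ← W
 5:     for j = 0, 1, 2, ... do
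 6:         W ← Sieve(B, W, j, 1)
 7:         if |W| ≤ j then go to line 14
 8:         for each j-element subset U of the output of line 6 do
 9:             for each X ∈ E \ U do
10:                 if X ⊥ T | B ∪ U then
11:                     delete X from E and from W
12:                     delete from W each Y ∉ U for which
                            X ⊥ T | B ∪ U ∪ {Y} fails
13:         if |W| ≤ j then go to line 14
14:     P ← P ∪ W; M ← P ∪ K
        {step 2: find the missing spouses of a front child}
15:     R ← {X ∉ M ∪ {T} : X ⊥ T | M}; D ← V \ (M ∪ R ∪ {T})
16:     if D = ∅ then return P, K
17:     for j = 1, 2, ..., and within each j for each Y ∈ D, do
18:         F ← Sieve(M ∪ {Y}, R, j, h)
19:         if |F| ≤ j then go to line 20
20:     K ← K ∪ F
```

*Theorem 3 (Soundness and Completeness of ALMB):* Under faithfulness, ALMB terminates with $\mathbf P=\mathbf{PC}$ and $\mathbf K=\mathbf{SP}$. It uses only target tests, of order at most $hb$.

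*Proof:* We maintain the invariant that each round starts with $\mathbf K$ admissible and $\mathbf P$ consisting of settled neighbors. This holds initially. Fix a round, and let $\mathbf A,\mathbf D,\mathbf M,\mathbf R$ be as in Definition 3. Let $\mathbf J$ be the set of settled neighbors outside $\mathbf P$, and put $g=|\mathbf J|$. Then $\mathbf B\cup\mathbf J=\mathbf M$, and line 4 sets $\mathbf W=\mathbf J\cup\mathbf R\cup\mathbf D$.

First, we show that step 1 ends at level $j=g$ with $\mathbf W=\mathbf J$. Lines 6 and 11 cannot delete a neighbor, and line 12 cannot delete a settled neighbor by Theorem 2. Hence $\mathbf J\subseteq\mathbf W$ throughout, and the step cannot end at a level below $g$.

If no child is pending, then $\mathbf A=\mathbf V$. Proposition 4 with $\mathbf F=\mathbf J$ shows that line 6 returns $\mathbf J$ at level $g$, so the step ends at line 7.

Suppose that some child is pending. If the step ends at line 7 of level $g$, then $\mathbf W=\mathbf J$ by cardinality. Otherwise, line 8 tries $\mathbf U=\mathbf J$. By Proposition 3(1), all of $\mathbf R$ has then left both $\mathbf E$ and $\mathbf W$. Consider any $Y\in\mathbf D$. Choose a front child $C$ that is an ancestor of $Y$, and a node $S\in\mathbf{Sp}(C)\setminus\mathbf K\subseteq\mathbf R$. When $S$ left $\mathbf E$, it was separated by some set $\mathbf B\cup\mathbf U'$. By Proposition 3(3), $Y\notin\mathbf U'$, and adding $Y$ destroys the separation. Line 12 therefore deleted $Y$ if it was still a candidate. Thus $\mathbf W=\mathbf J$ at line 13.

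It follows from Proposition 3(1) that lines 14 and 15 compute the sets $\mathbf M,\mathbf R,\mathbf D$ of Definition 3. If $\mathbf D=\emptyset$, no child is pending and all neighbors are settled, so the output is correct.

Second, suppose that $\mathbf D\ne\emptyset$. Let $t\ge1$ be the minimum of $|\mathbf{Sp}(C)\setminus\mathbf K|$ over front children, attained at $C^*$. Every IT in line 18 conditions on $Y$. By Proposition 3(2) and (3), each output $\mathbf F$ therefore contains $\mathbf{Sp}(C)\setminus\mathbf K$ for some front child $C$. In particular, the search cannot stop with $j<t$.

The set $\mathbf A\cup\{C^*\}$ is ancestral, and
$$\mathbf{MB}[\mathbf A\cup\{C^*\}]\subseteq\mathbf M\cup\{C^*\}\cup(\mathbf{Sp}(C^*)\setminus\mathbf K).$$
By Proposition 4, the call with $j=t$ and $Y=C^*$ returns at most $t$ nodes. Hence the search stops at $j=t$. Whichever $Y$ stops it, $\mathbf F$ has at most $t$ members and contains the missing spouses of a front child, so it equals that set.

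Line 20 thus adds only true spouses, all in $\mathbf A$. Since $\mathbf A$ can only grow, the invariant is preserved. Each round but the last adds a spouse, so ALMB terminates.

Finally, we bound the order. Lines 6, 10, and 15 use order at most $|\mathbf M|\le b$. Line 12 uses order $|\mathbf B|+j+1$. In the last round it runs only for $j<g$, and in other rounds $|\mathbf M|<b$, so this too is at most $b$. Line 18 uses order at most $|\mathbf M|+1+th\le hb$, because $\mathbf M$, $\{C^*\}$, and $\mathbf{Sp}(C^*)\setminus\mathbf K$ are disjoint subsets of $\mathbf{MB}$. ■

### D. ALMB Computational Complexity

*Theorem 4 (Number of ITs):* If $b\ge2$, ALMB uses
$$O\big(b\,(N^2+N^{\min\{d,w\}}+N\lceil N/h\rceil^r)\big)$$
ITs, with an absolute implied constant. For $h=1$, this is $O(bN^w)$.

*Proof:* Define $g$ and $t$ for each round as above. Put $g'=g$ in the last round and $g'=g+1$ in the others. Within a round, line 6 uses at most $N+2(g+1)N^g$ ITs. Line 10 runs only at levels $j<g'$ and uses at most $2N^{g'}$. Line 12 runs at most once for each node of $\mathbf E$ and uses at most $N^2$ in total. Line 15 uses at most $N$, and line 18 uses at most $tN^2+2(t+1)Nn^t$.

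There are at most $q+1$ rounds. The values of $g$ sum to $d$, the values of $t$ sum to $q$, and $t\le r$. Also $g'\le d$, since a pending child is not settled. It remains to show that $g'\le w$.

If $q=0$, there is one round and $g'=d=w$. Otherwise, number the rounds from zero. In round zero, $\mathbf K=\emptyset$, so $g'\le e+1\le w$.

Round $i\ge1$ starts with $\mathbf K=\mathbf{Sp}(C_1)\cup\cdots\cup\mathbf{Sp}(C_i)$, where $C_k$ is a front child whose missing spouses were added in round $k-1$. These children are distinct, and $C_k$ enters $\mathbf P$ in round $k$. So $\mathbf P$ already contains $C_1,\ldots,C_{i-1}$, as well as all parents, which enter in round zero. If $u$ children are pending, then
$$g\le c-(i-1)-u.$$
If $u=0$, then $\tau\le i$, and $g'=g\le c-\tau+1$. If $u\ge1$, take $C_1,\ldots,C_i$ and all but one of the pending children. Their spouse sets cover those of all children but at most one, so $\tau\le i+u-1$. Hence $g'=g+1\le c-\tau+1$. In both cases $g'\le w$.

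The last assertion follows from $w\ge\max\{2,r+1\}$. ■

## V. Lower Bounds

We allow adaptive randomized algorithms that return $\mathbf{MB}$ with probability at least $2/3$ on each network of a given class. We count ITs in the worst case.

### A. Saturated Networks

Given a shape, take $T$, the $b$ blanket nodes, and $N-b-1$ further nodes, called *fillers*. List them so that the parents precede $T$ and each child $C$ follows $T$ and $\mathbf{Sp}(C)$. Draw an edge from each node to every later node, with two exceptions: $T$ is joined only to its neighbors, and a child $C$ receives edges only from $\{T\}\cup\mathbf{PC}\cup\mathbf{Sp}(C)$. This *saturated network* has the given shape.

If a filler $X$ follows all blanket nodes, then
$$X\perp T\mid\mathbf Z\quad\Longrightarrow\quad\mathbf{MB}\subseteq\mathbf Z.\tag{1}$$
Indeed, the paths $T\leftarrow P\to X$ and $T\to C\to X$ force all neighbors into $\mathbf Z$. The paths $T\to C\leftarrow S\to X$ then force all spouses into $\mathbf Z$.

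*Proposition 5 (Order $b$ Is Necessary):* For every shape and every $N\ge b+2$, some network of that shape agrees on all ITs of order below $b$ with a network that has a different blanket.

*Proof:* Let $G$ be saturated with all fillers last, let $X$ be its last node, and obtain $G'$ by adding $T\to X$. Since $X$ is a sink, an IT that does not mention $X$ has the same answer in both graphs.

Consider an IT of order below $b$ that mentions $X$. If neither endpoint is $T$, the endpoints are adjacent or are joined through the conditioned collider $X$. If one endpoint is $T$, the other is a neighbor, a filler to which (1) applies, or a spouse whose common child with $T$ has the conditioned descendant $X$. In each case the answer in $G$ is "dependent." Adding an edge preserves this answer. ■

To bound the number of ITs, we permute node names at random and assign each IT a *default answer* that does not depend on the permutation.

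*Proposition 6 (Default Answers):* Suppose that, on a random network from a class, each permitted IT differs from its default with probability at most $\varepsilon$, and each fixed set equals $\mathbf{MB}$ with probability at most $1/3$. Then an algorithm for the class needs at least $1/(3\varepsilon)$ ITs.

*Proof:* Let the algorithm use at most $k$ ITs. Fix its random choices and give it default answers, for at most $k$ ITs. This determines a sequence of ITs and at most one output. The true run departs from this run with probability at most $k\varepsilon$, and that output is correct with probability at most $1/3$. Averaging over the random choices gives $2/3\le k\varepsilon+1/3$. ■

Below, names are permuted uniformly and independently within one or two *pools* of $\Omega(N)$ nodes. Nodes in a pool are called *hidden*. Some blanket node is always hidden, so the second hypothesis of Proposition 6 holds for large $N$.

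### B. Every Blanket Shape

*Theorem 5 (Optimality of the Exponent):* Fix a shape with $b\ge2$ and a constant $s\ge b$. On networks of that shape, the optimal number of target tests of order at most $s$ is $\Theta(N^w)$. ALMB with $h=1$ attains this bound without knowing the shape.

*Proof:* The upper bound follows from Theorems 3 and 4. A permitted IT mentions at most $s+1$ nontarget names. The probability that at least $k$ of them belong to hidden blanket nodes is $O(N^{-k})$. By Proposition 6, a bound of $\Omega(N^k)$ follows whenever every nondefault answer requires $k$ such names. We give three saturated families, one for each term in $w$. Write an IT as $X\perp T\mid\mathbf Z$.

*Family I.* List the parents, $T$, the children with no spouses, the spouses, the other children, and the fillers. All nontarget nodes form one pool. The default is "dependent."

If a filler is separated, then $\mathbf{MB}\subseteq\mathbf Z$ by (1). If a spouse $X$ is separated, the paths $T\leftarrow P\to X$ and $T\to C\to X$ force the $e$ earlier neighbors into $\mathbf Z$. Counting $X$ itself, we obtain $k=e+1$ when $q\ge1$. When $q=0$, we obtain $k=d$, which settles that case. Assume from now on that $q\ge1$.

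*Family II.* Choose a child $C_1$ with $r$ spouses. List the parents, $T$, $\mathbf{Sp}(C_1)$, the other spouses, half of the fillers (rounded down), $C_1$, the other children, and the remaining fillers. The spouses and early fillers form a pool $\mathbf L$. The children and late fillers form a pool $\mathbf H$.

The default is "independent" if $X\in\mathbf L$, all parents are in $\mathbf Z$, and $\mathbf Z\cap\mathbf H=\emptyset$. This answer is always correct by Proposition 1. All other defaults are "dependent."

Suppose that a default is wrong. If $X\in\mathbf H$, then $\mathbf{MB}\subseteq\mathbf Z$ by (1). Otherwise $X\in\mathbf L$. The paths $T\leftarrow P\to X$ put all parents in $\mathbf Z$, so $\mathbf Z$ must meet $\mathbf H$. Let $Y$ be the first name in $\mathbf Z\cap\mathbf H$, in a fixed ordering of names. It is a descendant of $C_1$. Hence $X\notin\mathbf{Sp}(C_1)$, and the paths $T\to C_1\leftarrow S\to X$ force $\mathbf{Sp}(C_1)\subseteq\mathbf Z$. If $Y$ is a filler, the paths $T\to C\to Y\leftarrow X$ force every child into $\mathbf Z$. Thus every wrong default implies
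$$\mathbf{Sp}(C_1)\subseteq\mathbf Z,\ \text{and either all children are in }\mathbf Z\text{ or }Y\text{ is a child}.\tag{2}$$
This gives $k=r+1$.

*Family III.* Let $C_1,\ldots,C_\tau$ attain the minimum in Definition 2, and let $\mathbf K$ be the union of their spouse sets. List the parents, $T$, $\mathbf K$, $C_1,\ldots,C_\tau$, and the other children whose spouses all lie in $\mathbf K$. If a child $C^*$ remains, continue with $\mathbf{Sp}(C^*)\setminus\mathbf K$ and then $C^*$. End with the fillers. The pool consists of $C_\tau$ and all later nodes, and contains $c-\tau+1$ children.

The other nodes form an ancestral set with a fixed subgraph. An IT confined to them has a fixed answer, which we take as its default. All other defaults are "dependent."

Suppose that a default is wrong. Then $X\notin\mathbf K$: otherwise $\mathbf Z$ would contain a hidden node, which descends from all of $C_1,\ldots,C_\tau$ and activates some path $T\to C_i\leftarrow X$. If $X$ is a filler, (1) puts all hidden children in $\mathbf Z$. If $X$ is a hidden spouse, the paths $T\to C\to X$ put the $c-\tau$ hidden children other than $C^*$ in $\mathbf Z$, and $X$ is one more hidden blanket node. This gives $k=c-\tau+1$. ■

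### C. Every Conditioning Size

We now allow ITs between any two variables, and let their order grow with $N$.

*Theorem 6 (Tradeoff Between Number and Order):* Fix $d\ge1$ and $q\ge0$. For large $N$ and $b\le s\le N-2$, the optimal number of ITs of order at most $s$, on networks whose target has $d$ neighbors and $q$ spouses, is
$$\Theta\Big(\min\big\{N+(N/s)^{b},\ \ N^d+N(N/s)^q\big\}\Big).$$
The implied constants depend only on $b$. A deterministic algorithm using only target tests attains the bound.

*Proof:* Put $x=N/s$. First, we prove the upper bound. Take $h=\lfloor s/b\rfloor$, so that $hb\le s$ and $n=O(x)$. Compute
$$\mathbf W_1=\mathrm{Sieve}(\emptyset,\ \mathbf V\setminus\{T\},\ b,\ h),$$
$$\mathbf W_2=\mathrm{Sieve}(\mathbf W_1,\ \mathbf V\setminus(\mathbf W_1\cup\{T\}),\ b-|\mathbf W_1|,\ h).$$
Neighbors are never deleted, so Proposition 4 gives $\mathbf{PC}\subseteq\mathbf W_1\subseteq\mathbf{MB}$ and $\mathbf W_2\subseteq\mathbf{MB}\setminus\mathbf W_1$. The second call conditions on all children and therefore deletes no spouse. Hence $\mathbf W_1\cup\mathbf W_2=\mathbf{MB}$. The cost is $O(N+x^b)$ ITs of order at most $s$.

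For $d\ge2$, ALMB with the same $h$ uses $O(N^d+Nx^q)$ ITs by Theorem 4. For $d=1$, the first term of the minimum is already no larger than the second.

Second, we prove the lower bound. Since
$$\min\{N+x^b,\ N^d+Nx^q\}\le\min\{x^b,N^d\}+\min\{x^b,Nx^q\}+N,$$
it suffices to establish each term on the right. We use Proposition 6 and the following fact: a uniformly random $k$-subset of an $m$-set lies in a fixed set of at most $s$ elements with probability at most $(s/m)^k$.

1) Take Family I for the shape with $d-1$ parents and one child with $q$ spouses, with default "dependent" for every IT. All nontarget pairs are adjacent, so only target tests can be independent. A separated filler requires $\mathbf{MB}\subseteq\mathbf Z$, which has probability $O(x^{-b})$. A separated spouse $X$ requires that $\mathbf Z$ contain all parents and no descendant of the child. Then $\mathbf Z\cup\{X\}$ consists of at least $d$ names, all in $\mathbf{MB}$, which has probability $O(N^{-d})$. This gives $\Omega(\min\{x^b,N^d\})$.

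2) For $q\ge1$, take Family II for the shape with no parents and $d$ children that all have the same $q$ spouses. Give nontarget tests the default "dependent." The only nonadjacent nontarget pairs consist of an early filler $X$ and a child $C$. Separating them requires $\mathbf{SP}\subseteq\mathbf Z$, because of the paths $X\leftarrow S\to C$. Together with (2), this shows that any wrong default requires $\mathbf{SP}\subseteq\mathbf Z$ and one of two further events: all children lie in $\mathbf Z$, or one name of $\mathbf H$ determined by the IT belongs to a child. The pools are permuted independently, so the probability is $O(x^{-q}(x^{-d}+N^{-1}))$. This gives $\Omega(\min\{x^b,Nx^q\})$.

3) Take the family in 1) and delete all edges incident to fillers. The default is "independent." Every IT has an endpoint other than $T$, and the default can be wrong only if this endpoint is in $\mathbf{MB}$. That has probability $b/(N-1)$. This gives $\Omega(N)$, which also covers the second term when $q=0$. ■

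### D. Performance Discussion

On the third network of Proposition 2, ALMB uses $O(N^2)$ ITs of order at most two, whereas STMB uses exponentially many ITs of order up to $N-3$.

For constant $s$ and $q=r$, Theorem 6 gives $\Theta(N^{\max\{d,r+1\}})$. Thus neither a symmetry check nor any other use of nontarget tests improves on ALMB's worst-case exponent in terms of $d$ and $r$. The theorem also explains the high orders of fast methods: for $d\ge3$, an algorithm that uses $O(N^2)$ ITs needs order $\Omega(N^{1-2/b})$.

These results assume faithfulness and correct ITs, and we make no finite-sample or empirical claim. The lower bounds concern the binary outcomes of ITs and do not cover methods that use association strengths. Theorem 5 is restricted to target tests, so other tests may help on particular shapes.

## VI. Conclusion

We have replaced the soundness and completeness claim for STMB by a theorem for a new algorithm, ALMB, that also needs no symmetry check. The key property is that settled neighbors preserve every separation that conditions on the known spouses, while each descendant of a pending child destroys one. ALMB uses the smallest order possible in general, and its exponent is optimal among bounded-order target tests for every blanket shape. Open questions include the exponent of each shape under unrestricted ITs and the cost of tolerating incorrect answers.

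## References

[1] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[2] T. Gao and Q. Ji, "Efficient Markov blanket discovery and its application," *IEEE Trans. Cybern.*, vol. 47, no. 5, pp. 1169–1179, 2017.

[3] D. Margaritis and S. Thrun, "Bayesian network induction via local neighborhoods," in *Proc. NIPS*, 1999.

[4] I. Tsamardinos, C. F. Aliferis, and A. Statnikov, "Algorithms for large scale Markov blanket discovery," in *Proc. FLAIRS*, 2003.

[5] J.-P. Pellet and A. Elisseeff, "Using Markov blankets for causal structure learning," *J. Mach. Learn. Res.*, vol. 9, 2008.

[6] G. Borboudakis and I. Tsamardinos, "Forward-backward selection with early dropping," *J. Mach. Learn. Res.*, vol. 20, 2019.

[7] L. K. Lee, R. Krishnamoorthy, and N. Piatkowski, "High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption," arXiv:2607.26357, 2026.

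[8] J. M. Peña, R. Nilsson, J. Björkegren, and J. Tegnér, "Towards scalable and data efficient learning of Markov boundaries," *Int. J. Approx. Reason.*, vol. 45, no. 2, 2007.

[9] S. Fu and M. C. Desmarais, "Fast Markov blanket discovery algorithm via local learning within single pass," in *Proc. Can. Conf. Artif. Intell.*, 2008.

[10] Z. Ling *et al.*, "BAMB: A balanced Markov blanket discovery approach to feature selection," *ACM Trans. Intell. Syst. Technol.*, vol. 10, no. 5, 2019.

[11] H. Wang, Z. Ling, K. Yu, and X. Wu, "Towards efficient and effective discovery of Markov blankets for feature selection," *Inf. Sci.*, vol. 509, 2020.

[12] K. Yu *et al.*, "Causality-based feature selection: Methods and evaluations," *ACM Comput. Surv.*, vol. 53, no. 5, 2020.

[13] T. Claassen and T. Heskes, "A logical characterization of constraint-based causal discovery," in *Proc. UAI*, 2011.

[14] K. Shiragur, J. Zhang, and C. Uhler, "Causal discovery with fewer conditional independence tests," in *Proc. ICML*, 2024.

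[15] M. Franquesa Monés, J. Zhang, and C. Uhler, "On the number of conditional independence tests in constraint-based causal discovery," arXiv:2603.21844, 2026.

[16] T. Korhonen, F. V. Fomin, and P. Parviainen, "Structural perspective on constraint-based learning of Markov networks," in *Proc. AISTATS*, 2024.

[17] C. Meek, "Strong completeness and faithfulness in Bayesian networks," in *Proc. UAI*, 1995.

[18] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer, "Independence properties of directed Markov fields," *Networks*, vol. 20, no. 5, 1990.
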